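# Convex Along Lines Functions and Min-Type Subgradients: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at the origin and $\mathcal H_n$-convex wherever it is infinite. Crespi, Ginchev, Rocca and Rubinov proved that if such a function is $\mathcal L_n^0$-subdifferentiable, then it is convex-along-lines and globally calm at every point of its domain. We derive this theorem in a few lines from the definitions, without directional derivatives or auxiliary convexity criteria. We also give a short proof of their pointwise reversal for positively homogeneous functions, which assumes lower semicontinuity at zero and calmness conditions at two opposite points. An example shows that the condition at the opposite point cannot be omitted.

*Keywords:* Abstract convexity, min-type functions, convex-along-lines functions, calmness, positively homogeneous functions

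*Mathematics Subject Classification:* 49J52, 49N15

## 1. Introduction

Abstract convex analysis studies upper envelopes of prescribed elementary functions. A basic choice, treated in Rubinov's monograph [5], is the class $\mathcal H_k$ of minima of $k$ linear functions on $\mathbb R^n$, shifted by a constant. For $k=n+1$, the envelopes that are finite at zero are exactly the lower semicontinuous functions that are finite at zero and convex along rays [5, Theorem 5.16]. The case $k=n$ is more delicate. Crespi, Ginchev, Rocca and Rubinov [1] approached it through $\mathcal L_n^0$-subgradients, whose $n$ linear pieces agree at the point of support. Their main result [1, Theorem 5.6] is the following: *an $\mathcal L_n^0$-subdifferentiable function that is finite at zero, and $\mathcal H_n$-convex wherever it is infinite, is convex-along-lines and globally calm on its domain.*

The proof in [1] first obtains convexity along rays from [5]. It then bounds the slopes of subgradients at points tending to zero and deduces $f'(0,u)+f'(0,-u)\ge0$. Finally it joins opposite rays by means of [1, Proposition 3.2], whose proof uses the characterization of convexity by second-order Dini derivatives due to Ginchev and Ivanov [3].

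Here we fix the two ends of a chord and let the point of support move between them. The resulting inequality contains no slope, so nothing has to be estimated when this point crosses the origin. Since it is already the inequality that defines convexity, there are no rays to join.

The ingredients are familiar. That affine supports force convexity is classical. Supports at nonzero points and a passage to the limit at zero are both used in [1]. Our argument for calmness is that of [1, Proposition 5.1]; see also Gorokhovik [4, Theorem 3.8]. Our argument for the domain is a weak form of the one showing that $\mathcal H_k$-convex functions are convex along rays [5, Proposition 5.53]. The contribution is to arrange these so that the remaining machinery is not needed. The study in [1] is continued in [2], of which only the opening was available to us. Our comparisons therefore refer to [1], which contains the only earlier proofs we know.

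Section 2 collects the definitions. Section 3 proves the main theorem, with any number $k$ of linear pieces. Section 4, which is not needed for that proof, treats the reversal for positively homogeneous functions. No proof below relies on a result from the references.

## 2. Preliminaries

Write $\mathbb R_{+\infty}=\mathbb R\cup\{+\infty\}$. Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ and $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$. We abbreviate lower semicontinuous to lsc.

### 2.1. Convexity along lines and calmness

The function $f$ is *convex-along-lines* (CAL) if it is convex on every line through the origin. It is *positively homogeneous* (PH) if $f(0)=0$ and $f(\lambda x)=\lambda f(x)$ for all $\lambda>0$ and all $x$. It is *globally calm* at $z\in\operatorname{dom}f$ if, for some $C\ge0$,
$$f(x)\ge f(z)-C\|x-z\|\quad\text{for all }x\in\mathbb R^n.$$
It is *locally calm* at $z$ if such an inequality holds in a neighbourhood of $z$. In either case $f$ is lsc at $z$.

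### 2.2. Min-type functions

The class $\mathcal L_k$ consists of the functions $\ell(x)=\min_{1\le i\le k}\langle l_i,x\rangle$ with $l_i\in\mathbb R^n$. The class $\mathcal H_k$ consists of the functions $\ell-c$ with $\ell\in\mathcal L_k$ and $c\in\mathbb R$. Each $h\in\mathcal H_k$ is Lipschitz, with constant $\max_i\|l_i\|$, and is affine on every ray from the origin. The function $f$ is *$\mathcal H_k$-convex at $z$* if
$$f(z)=\sup\{h(z)\mid h\in\mathcal H_k,\ h\le f\}.$$

We write $\ell\in\mathcal L_k(z)$ if $\langle l_1,z\rangle=\dots=\langle l_k,z\rangle$. Such an $\ell$ is linear on $\mathbb Rz$. The function $f$ is *$\mathcal L_k^0$-convex at $z$* if $f(z)=\sup\{\ell(z)\mid\ell\in\mathcal L_k(z),\ \ell\le f\}$.

An *$\mathcal L_k^0$-subgradient* of $f$ at $z\in\operatorname{dom}f$ is an $\ell\in\mathcal L_k(z)$ with $\ell(x)-\ell(z)\le f(x)-f(z)$ for all $x$. In that case $h_z:=\ell-\ell(z)+f(z)$ belongs to $\mathcal H_k$ and satisfies
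$$h_z\le f,\qquad h_z(z)=f(z),\qquad h_z\text{ is affine on }\mathbb Rz. \tag{1}$$
We call $f$ *$\mathcal L_k^0$-subdifferentiable* if it has such a subgradient at every point of $\operatorname{dom}f$.

## 3. $\mathcal L_k^0$-subdifferentiability: necessary conditions

For $k=n$ the next statement is Theorem 5.6 of [1].

**Theorem 3.1.** *Let $k\ge1$, and let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be finite at $0$ and $\mathcal H_k$-convex at every point outside $\operatorname{dom}f$. If $f$ is $\mathcal L_k^0$-subdifferentiable, then it is CAL and globally calm at every point of $\operatorname{dom}f$.*

**Proof.** $1^0$. For $z\in\operatorname{dom}f$ choose $h_z$ as in (1). We have $f(x)-f(z)\ge h_z(x)-h_z(z)$ and $h_z$ is Lipschitz. Hence $f$ is globally calm at $z$. In particular, $f$ is lsc at $0$.

$2^0$. If $x\in\operatorname{dom}f$, then $[0,x]\subset\operatorname{dom}f$. Indeed, every minorant $h\in\mathcal H_k$ of $f$ is affine on $[0,x]$, so on this segment $h\le\max\{f(0),f(x)\}<+\infty$. The supremum of these minorants is therefore not $+\infty$ at any point of the segment.

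$3^0$. Let $x\ne y$ be points of $\operatorname{dom}f$ on a line $L$ through the origin, and let $z=(1-s)x+sy$ with $0<s<1$. Then $z\in[0,x]\cup[0,y]\subset\operatorname{dom}f$. If $z\ne0$, then $h_z$ is affine on $\mathbb Rz=L$, whence
$$f(z)=h_z(z)=(1-s)h_z(x)+s\,h_z(y)\le(1-s)f(x)+sf(y).$$
At most one value of $s$ gives $z=0$. The inequality $f(z)\le(1-s)f(x)+sf(y)$ extends to that value, because $f$ is lsc at $0$ and the right-hand side is continuous in $s$. Thus $f$ is convex on $L$. $\square$

Neither the points outside the domain nor the origin can be disregarded. On $\mathbb R$, the function equal to $0$ on $\{0,1\}$ and to $+\infty$ elsewhere is $\mathcal L_1^0$-subdifferentiable. The function equal to $1$ at the origin and to $0$ elsewhere has an $\mathcal L_1^0$-subgradient at every nonzero point. Neither is convex.

## 4. $\mathcal L_n^0$-subgradients and $\mathcal L_n^0$-convexity for PH functions

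The proof of [1, Theorem 6.1] bounds $f$ from below in terms of the distance to a line, and then replaces this distance by the support function of a simplex. We keep that plan. However, we obtain the bound by inspecting the surface of a cube, which removes the need for the calculus of local and global calmness developed in [1, Section 4]. For the earlier link between calmness and subgradients with $n+1$ pieces, see [5, Theorem 5.15].

**Proposition 4.1.** *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be PH and lsc at $0$, and let $x^0\ne0$ and $a\in\mathbb R$. Suppose that, for some $C\ge0$ and all sufficiently small $v\in\mathbb R^n$ (including $v=0$),*
$$f(x^0+v)\ge a-C\|v\|,\qquad f(-x^0+v)\ge-a-C\|v\|. \tag{2}$$
*Then there is $\ell\in\mathcal L_n(x^0)$ with $\ell\le f$ and $\ell(x^0)=a$.*

**Proof.** Choose linear coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ in which $x^0=(1,0)$. Put $|y|=\max_{i<n}|y_i|$, with $|y|=0$ if $n=1$. Consider the PH function $g(t,y)=f(t,y)-at$ on the surface $Q=\{(t,y)\mid\max(|t|,|y|)=1\}$.

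By (2), there are $\delta\in(0,1)$ and $C'\ge0$ such that $g(\pm1,y)\ge-C'|y|$ for $|y|<\delta$. Since $f$ is lsc at $0$, it is bounded below on a small multiple of $Q$. Hence $g\ge-K$ on $Q$ for some $K\ge0$. At a point of $Q$, either $|y|<\delta$, and then $t=\pm1$, or $|y|\ge\delta$, and then $g\ge-(K/\delta)|y|$. With $M=\max\{C',K/\delta\}$ we obtain
$$g(t,y)\ge-M|y|$$
on $Q$, and by homogeneity everywhere.

Now set $y_n=-(y_1+\dots+y_{n-1})$ and $m=\min_{1\le i\le n}y_i$. The $n$ numbers $y_i$ sum to zero, so $m\le0$ and $m\le y_i\le-(n-1)m$. Thus $|y|\le-nm$, and
$$f(t,y)\ge at+nMm=\min_{1\le i\le n}(at+nMy_i)=:\ell(t,y).$$
Each of these $n$ linear functions equals $a$ at $x^0$. $\square$

Following [1], for $x^0\in\operatorname{dom}f\setminus\{0\}$ we let $\tilde f(\lambda x^0)=\lambda f(x^0)$ when $\lambda<0$, and $\tilde f=f$ at all other points. Cases (a) and (b) below give, respectively, the pointwise assertion of Theorem 6.2 and Theorem 6.1 of [1].

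**Theorem 4.2.** *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be PH, CAL, lsc at $0$ and locally calm at $x^0\in\operatorname{dom}f\setminus\{0\}$. Then $f$ has an $\mathcal L_n^0$-subgradient at $x^0$ in each of the following cases:*

(a) *$\tilde f$ is locally calm at $-x^0$;*

(b) *$f$ is finite and locally calm at $-x^0$;*

(c) *$f$ is infinite and lsc at $-x^0$.*

**Proof.** It suffices to verify (2) with $a=f(x^0)$, since the resulting $\ell$ is then a subgradient. The first inequality is local calmness at $x^0$. The CAL property gives $f(-x^0)\ge-a$, and hence $f\ge\tilde f$. The second inequality follows in case (a) from $f\ge\tilde f$ and $\tilde f(-x^0)=-a$, and in case (b) from $f(-x^0)\ge-a$. In case (c) we have $f>-a$ near $-x^0$. $\square$

The origin needs no further work. If $f$ is PH, then every $\ell\in\mathcal L_n$ with $\ell\le f$ is an $\mathcal L_n^0$-subgradient at $0$, because $\mathcal L_n(0)=\mathcal L_n$ and $\ell(0)=f(0)=0$. If $\operatorname{dom}f=\{0\}$, one can take $\ell=0$. Thus Theorem 3.1 can be reversed for PH functions.

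**Corollary 4.3.** *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be PH and $\mathcal H_n$-convex at every point outside $\operatorname{dom}f$. Then $f$ is $\mathcal L_n^0$-subdifferentiable if and only if it is CAL and locally calm at every point of $\operatorname{dom}f$.*

**Proof.** Necessity follows from Theorem 3.1. For sufficiency, note that $f$ is lsc on $\operatorname{dom}f$ by calmness. It is lsc at the other points because there it is the supremum of its continuous minorants. So (b) or (c) applies at each nonzero point of $\operatorname{dom}f$, and the origin was treated above. $\square$

The last sentence of [1, Theorem 6.2] asserts subdifferentiability at all points of the domain. If condition (a) is understood to hold at each nonzero point of the domain, this follows from Theorem 4.2 and the remark on the origin. With no condition at the opposite points it fails, as the next example shows.

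**Example 4.4.** Define $f:\mathbb R^2\to\mathbb R_{+\infty}$ by
$$f(t,y)=\begin{cases}t,&y\ne0,\\0,&y=0,\ t\ge0,\\+\infty,&y=0,\ t<0.\end{cases}$$
This function is PH, CAL and locally calm on its domain, but has no $\mathcal L_k^0$-subgradient at $(1,0)$ for any $k$.

The first two properties are immediate. Calmness holds off the $t$-axis by local linearity, at $(t,0)$ with $t>0$ because these points are local minimizers, and at the origin because $f\ge-|t|$. Suppose that $h\in\mathcal H_k$ satisfies (1) at $z=(1,0)$. Then $h(\cdot,0)$ is affine, nonpositive for $t\ge0$ and zero at $t=1$, so it vanishes identically. But $h(-1,y)\le-1$ for $y\ne0$, which contradicts the continuity of $h$.

Proposition 4.1 also yields the application to $\mathcal L_n^0$-convexity given in [1, Theorem 6.3].

**Theorem 4.5.** *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be PH and lsc at $0$ and at $x^0\ne0$. Suppose that*
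$$-f(x^0)<b:=\min\Big\{f(-x^0),\ \liminf_{x\to-x^0}f(x)\Big\}.$$
*Then $f$ is $\mathcal L_n^0$-convex at $x^0$. If $f$ is also finite and locally calm at $x^0$, then it has an $\mathcal L_n^0$-subgradient there.*

**Proof.** Every real $a$ with $-b<a<f(x^0)$ satisfies (2) with $C=0$, and the supremum of these numbers is $f(x^0)$. If $f$ is finite and locally calm at $x^0$, then $a=f(x^0)$ itself satisfies (2) for some $C$. In both cases apply Proposition 4.1. $\square$

In particular, let $f$ be PH and lsc on $\mathbb R^n$, with $f(x)+f(-x)>0$ for all $x\ne0$. Then Theorem 4.5 applies at every $x^0\ne0$. Together with the remark on the origin, it shows that $f$ is $\mathcal L_n^0$-convex at every point, and $\mathcal L_n^0$-subdifferentiable if it is locally calm on its domain. This is [1, Theorem 6.4].
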